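# A Short Proof of a Corrected Rate Theorem for Penalized Splines in Nonparametric Multiplicative Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen et al. (2024) stated two convergence rates for the penalized spline estimator based on the least product relative error criterion. Their theorem is false as printed, and we give a short, self-contained proof of a corrected version. It has the same rates, the same smoothness classes and the full ranges of exponents. The corrections concern the exact order and the regularity of the knots, a second moment of the error, the centering constant, and the scale of the smoothing parameter when there are many knots. Counterexamples show that none of them can simply be dropped. The proof rests on the inequality $y+1/y\ge2$, which makes the criterion strongly convex everywhere and removes the need for any localization argument.

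**Subject Areas:** Mathematical Statistics

**Keywords:** Multiplicative Regression, Penalized Splines, Relative Error, Rate of Convergence, Strong Convexity

## 1. Introduction

Prices, survival times and concentrations are positive, and errors in predicting them are often judged in relative terms. The multiplicative regression model suits such data. It can be fitted by the least absolute relative error criterion [1], or by the smooth and strictly convex least product relative error (LPRE) criterion [2]. For a nonparametric link function, Chen, Wan, Xu, Zhong, Xia and Zhang [3] combined LPRE with the P-splines of [4]. Their Theorem 2.1 asserts one rate of convergence for few knots and another for many.

The two regimes were identified for least squares in [5], and an error bound with three terms was proved for least squares P-splines in [6]. Kalogridis and Van Aelst extended this theory to M-estimators with derivative penalties [7] and difference penalties [8]. The proof in [3] is a sketch that refers to these two papers. However, [7] requires a score function with bounded second derivative, and [8] requires one with bounded increments. The LPRE score $2\sinh x$ has neither property. Moreover, Theorem 1 of [8], the result closest to ours, allows only $o(n^{1/2})$ knots. The general theory of [9] treats derivative penalties and passes through uniform consistency, for which it needs the number of knots times the squared error rate to vanish.

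Such localization is unnecessary for LPRE. The second derivative of its loss is at least 2 at every point, so the estimation error is bounded by the gradient at a single deterministic vector. One variance calculation then finishes the argument. There is no expansion remainder, no preliminary consistency step and no appeal to an earlier rate theorem. Besides textbook identities for B-splines, we use only Chernoff's bound for binomial variables.

The individual tools are classical. Bounding the distance to a minimizer by a gradient is standard in convex optimization [10], and weighting by the penalized Gram matrix already occurs in [3], which follows [8]. The equivalence of empirical and theoretical spline norms is known [11], our approximating spline is a quasi-interpolant in the manner of [12], and comparison with circulant matrices is a familiar device [13]. We prove what we need of each.

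We do not prove the printed statement of [3] verbatim, because it is false. Section 2 lists the corrections, then states and proves the theorem. Section 3 contains the counterexamples and is not used in the proof. Section 4 closes with remarks on scope.

## 2. Methodology

Throughout, $|\cdot|$ is the Euclidean norm. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ independent of $n$, $\lambda$ and all indices, and $x\asymp y$ if $x\lesssim y\lesssim x$.

### 2.1. Model and Estimation

Let $(Y_i,Z_i)$, $i=1,\dots,n$, be independent observations from

$$Y=\exp(g_0(Z))\,\varepsilon,\qquad Z\in[a,b],\quad \varepsilon>0. \tag{1}$$

Let $P$ be the law of $Z$, let $P_n$ be the empirical law of the $Z_i$, and let $\|\cdot\|_2$ be the norm of $L^2(P)$.

Fix a degree $d$, and put $p=d+1$ and $K=k_n+p$. Take deterministic knots

$$t_{-d}\le\dots\le t_0=a<t_1<\dots<t_{k_n+1}=b\le\dots\le t_K,$$

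and call $I_i=[t_{i-1},t_i]$, $1\le i\le k_n+1$, the knot intervals. Let $\varphi_j$ be the B-spline with knots $t_{j-p},\dots,t_j$. Write $B=(\varphi_1,\dots,\varphi_K)^T$ and $B_i=B(Z_i)$. Let $D$ be the $(K-q)\times K$ matrix of the backward difference $\Delta^q$. For $\lambda>0$, the vector $\hat\alpha$ minimizes

$$Q_n(\alpha)=\frac1n\sum_{i=1}^n\left(Y_ie^{-\alpha^TB_i}+Y_i^{-1}e^{\alpha^TB_i}-2\right)+\lambda|D\alpha|^2. \tag{2}$$

The fitted spline and its recentered version, which is the estimator of [3], are

$$\tilde g=\hat\alpha^TB,\qquad \hat g=\tilde g-\frac1n\sum_{i=1}^n\{\ln Y_i-\tilde g(Z_i)\}. \tag{3}$$

We use the following facts from [14, Chapter IX]. The $\varphi_j$ are nonnegative and sum to one on $[a,b]$. Only $\varphi_i,\dots,\varphi_{i+d}$ are nonzero inside $I_i$, and they are linearly independent there. By Marsden's identity, a polynomial $f$ of degree at most $d$ equals $\sum_jc_j(f)\varphi_j$ on $[a,b]$, where for any real $x$

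$$c_j(f)=\sum_{l=0}^d\frac{(d-l)!}{d!}\,f^{(l)}(x)\,e_l(t_{j-d}-x,\dots,t_{j-1}-x). \tag{4}$$

Here $e_l$ is the elementary symmetric polynomial of degree $l$.

### 2.2. Conditions and Corrections

We assume the following.

**(C1)** $g_0\in C^r[a,b]$, where $1\le q\le r\le p$.

**(C2)** The knot intervals have lengths $\asymp1/K$, and the whole sequence $t_{-d},\dots,t_K$ satisfies $|\Delta^lt_j|\lesssim K^{-l}$ for $1\le l\le q$.

**(C3)** $k_n\to\infty$ and $k_n\ln k_n=o(n)$.

**(C4)** $Z$ has a density on $[a,b]$ lying between two positive constants.

**(C5)** $\varepsilon$ and $Z$ are independent, and $E\varepsilon=E\varepsilon^{-1}$.

**(C6)** $E(\varepsilon^2+\varepsilon^{-2})<\infty$.

Put $m=E\ln\varepsilon$. The variance of $\ln\varepsilon$ is finite whenever $E(\varepsilon+\varepsilon^{-1})$ is.

Conditions (C1), (C4) and (C5) follow from the corresponding conditions of [3], and (C3) holds automatically in both regimes below. Condition (C2) holds for equally spaced knots continued beyond $[a,b]$. It also holds for $t_j=F(j/(k_n+1))$ if $F$ is $C^q$ with $F'>0$ on a neighborhood of $[0,1]$.

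There are five corrections to Theorem 2.1 of [3].

1. The bounds $k_n=O(\cdot)$ are read as exact orders.
2. The estimator $\hat g$ converges to $g_0-m$, whereas $\tilde g$ converges to $g_0$. The targets coincide only when $m=0$.
3. Condition (C6), which [2] uses for asymptotic normality, replaces $E(\varepsilon+\varepsilon^{-1})<\infty$.
4. The difference bounds in (C2) replace $\max_j|\Delta^2t_j|=o(1/k_n)$ for the knots in $[a,b]$. For $q=1$ they ask only that all spacings be $O(1/K)$. That difference penalties can misbehave on uneven knots is also observed in [15].
5. With many knots, $\lambda\asymp k_n^{2q-1}n^{-2q/(2q+1)}$ replaces $\lambda=O(n^{-1/(2q+1)})$. The two orders agree when $k_n\asymp n^{1/(2q+1)}$.

### 2.3. Asymptotic Results

**Theorem 2.1** *Assume (C1)–(C6) and put $\tau=\lambda K$. With probability tending to one, $\hat\alpha$ exists and is unique. The error $\mathcal E_n=\|\tilde g-g_0\|_2^2+\|\hat g+m-g_0\|_2^2$ satisfies*

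$$\mathcal E_n=O_p\left(\frac{\min\{K,\,1+K\tau^{-1/(2q)}\}}{n}+K^{-2r}+\min\{\tau,\tau^2\}K^{-2q}\right). \tag{5}$$

*In particular:*

*1) If $r=p$, $k_n\asymp n^{1/(2p+1)}$ and $\lambda=O(n^{-\beta})$ with $\beta\ge(1+p-q)/(2p+1)$, then $\mathcal E_n=O_p(n^{-2p/(2p+1)})$.*

*2) If $r=q$, $k_n\asymp n^\beta$ with $1/(2q+1)\le\beta<1$, and $\lambda\asymp k_n^{2q-1}n^{-2q/(2q+1)}$, then $\mathcal E_n=O_p(n^{-2q/(2q+1)})$. For $\beta=1/(2q+1)$, any $\lambda=O(n^{-1/(2q+1)})$ suffices.*

**Proof.** Steps 1–3 establish three elementary facts about the basis and the penalty. The loss enters only in Step 4.

*Step 1. Norms.* Take $x\in I_i$ in (4) and rescale $I_i$ to unit length. All norms on polynomials of degree at most $d$ are equivalent, so

$$|c_j(f)|\lesssim\sup_{I_i}|f|,\qquad i\le j\le i+d. \tag{6}$$

Cut each $I_i$ into $2p$ equal cells. Let $\nu$ be a measure on $[a,b]$ that gives every cell mass $\asymp1/K$ and does not charge the knots, and let $s=\alpha^TB$. In each odd-numbered cell of $I_i$, choose a point minimizing $|s|$. These $p$ points are $\gtrsim1/K$ apart, so Lagrange interpolation gives the second inequality in

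$$\sum_{j=i}^{i+d}\alpha_j^2\lesssim\sup_{I_i}s^2\lesssim K\int_{I_i}s^2\,d\nu\lesssim\sum_{j=i}^{i+d}\alpha_j^2.$$

The first inequality is (6), and the last follows from the partition of unity. Summing over $i$,

$$\int(\alpha^TB)^2\,d\nu\asymp|\alpha|^2/K. \tag{7}$$

By (C4), this applies to $\nu=P$. It applies to $\nu=P_n$ on the event $\Omega_n$ that no $Z_i$ is a knot and every cell count lies between half and twice its mean. By Chernoff's bound and (C3), $\Omega_n$ fails with probability $\lesssim Ke^{-cn/K}\to0$. On $\Omega_n$, all eigenvalues of $X=n^{-1}\sum_iB_iB_i^T$ are therefore $\asymp1/K$.

*Step 2. Approximation.* We construct $g^*=\alpha^{*T}B$ with

$$\sup_{[a,b]}|g^*-g_0|\lesssim K^{-r},\qquad |D\alpha^*|^2\lesssim K^{1-2q}. \tag{8}$$

Let $T_x^l$ be the Taylor polynomial of $g_0$ at $x$ of degree $l-1$. For each $j$, choose a knot interval in the support of $\varphi_j$ and a point $x_j$ in it, and set $\alpha_j^*=c_j(T^r_{x_j})$. Suppose that $1\le l\le r$, $x\in[a,b]$ and $|x-x_j|\lesssim1/K$. Both $T^r_{x_j}$ and $T^l_x$ are within $O(K^{-l})$ of $g_0$ on the chosen interval, so (6) gives

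$$\alpha_j^*=c_j(T_x^l)+O(K^{-l}). \tag{9}$$

With $l=r$, we get $g^*(x)-g_0(x)=\sum_j\{\alpha^*_j-c_j(T^r_x)\}\varphi_j(x)=O(K^{-r})$.

Next fix $x=x_j$ and apply (9) with $l=q$ at the indices $j-q,\dots,j$. This gives $\Delta^q\alpha_j^*=\Delta^qc_j(T^q_x)+O(K^{-q})$. By (4), the sequence $i\mapsto c_i(T_x^q)$ is a constant plus a linear combination, with bounded coefficients, of products of shifts of $i\mapsto t_i-x$. By (C2) and the Leibniz rule for differences, each product has $q$-th difference $O(K^{-q})$. Thus $|\Delta^q\alpha^*_j|\lesssim K^{-q}$, which proves (8).

*Step 3. Trace.* The matrix $A=I+\tau D^TD$ satisfies

$$\operatorname{tr}A^{-1}\lesssim\min\{K,\,1+K\tau^{-1/(2q)}\}. \tag{10}$$

The first bound holds because $A\succeq I$. For the second, add $q$ rows to $D$ to form the circulant matrix $D_c$ of cyclic $q$-th differences. The eigenvalues of $D_c^TD_c$ are

$$(2\sin(\pi j/K))^{2q}\ge(4j/K)^{2q},\qquad -K/2<j\le K/2. \tag{11}$$

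The matrix $A^{-1}-(I+\tau D_c^TD_c)^{-1}$ has rank at most $q$ and lies between $0$ and $I$. Hence

$$\operatorname{tr}A^{-1}\le q+1+2\int_0^\infty\frac{dx}{1+\tau(4x/K)^{2q}}\lesssim1+K\tau^{-1/(2q)}.$$

*Step 4. Convexity.* Condition on a design in $\Omega_n$, and write $E_Z$ for the conditional expectation. Since $y+1/y\ge2$ for $y>0$, there is a constant $c>0$ such that, for every $\alpha$,

$$\nabla^2Q_n(\alpha)\succeq2X+2\lambda D^TD\succeq cA/K.$$

So $Q_n$ has a unique minimizer. Put $v=\hat\alpha-\alpha^*$ and $U=\nabla Q_n(\alpha^*)$. As $\nabla Q_n(\hat\alpha)=0$,

$$\frac cK\,v^TAv\le v^T\{\nabla Q_n(\hat\alpha)-U\}=-v^TU\le(v^TAv)^{1/2}(U^TA^{-1}U)^{1/2}.$$

Because $|v|^2\le v^TAv$, it follows that

$$|v|^2/K\lesssim K\,U^TA^{-1}U. \tag{12}$$

Let $R_i=(g^*-g_0)(Z_i)$ and $\xi_i=\varepsilon_i^{-1}e^{R_i}-\varepsilon_ie^{-R_i}$. Given the design, the $\xi_i$ are independent. By (C5), (C6) and (8), their variances are bounded and their means are $\mu_i=2E(\varepsilon)\sinh R_i=O(K^{-r})$. Split the gradient as

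$$U=\frac1n\sum_i(\xi_i-\mu_i)B_i+\frac1n\sum_i\mu_iB_i+2\lambda D^TD\alpha^*=U_1+U_2+U_3.$$

For the first term, independence gives

$$K\,E_Z(U_1^TA^{-1}U_1)\lesssim K\operatorname{tr}(A^{-1}X)/n\lesssim\operatorname{tr}(A^{-1})/n.$$

The support of each $\varphi_j$ contains $O(n/K)$ design points. So every coordinate of $U_2$ is $O(K^{-r-1})$, and

$$K\,U_2^TA^{-1}U_2\le K|U_2|^2\lesssim K^{-2r}.$$

The eigenvalues of $DA^{-1}D^T$ are $\sigma^2/(1+\tau\sigma^2)$, where $\sigma\le2^q$ runs over the singular values of $D$. By (8),

$$K\,U_3^TA^{-1}U_3\lesssim K\lambda^2\min\{1,1/\tau\}|D\alpha^*|^2\lesssim\min\{\tau,\tau^2\}K^{-2q}.$$

Together with (10) and (12), these bounds give $E_Z|v|^2/K\lesssim\rho_n$, where $\rho_n$ is the sum in (5).

*Step 5. Rates.* Put $u=\tilde g-g_0=v^TB+(g^*-g_0)$. By (7) and (8), $E_Z\int u^2\,d\nu\lesssim\rho_n$ for both $\nu=P$ and $\nu=P_n$. By (3),

$$\hat g+m-g_0=u+\int u\,dP_n-\zeta_n,\qquad \zeta_n=\frac1n\sum_i(\ln\varepsilon_i-m), \tag{13}$$

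and $E_Z\zeta_n^2\lesssim1/n\le\rho_n$. Thus $E_Z\mathcal E_n\lesssim\rho_n$ on $\Omega_n$, and Markov's inequality gives (5).

In case 1), $\tau\lesssim K^{q-p}$, so $\rho_n\lesssim K/n+K^{-2p}\asymp n^{-2p/(2p+1)}$.

In case 2), put $N=n^{1/(2q+1)}$. Then $K\gtrsim N$ and $\tau\asymp(K/N)^{2q}$, so $\rho_n\lesssim N/n+N^{-2q}=2n^{-2q/(2q+1)}$. The same bound holds if $K\asymp N$ and $\lambda\lesssim1/N$, since then $\tau\lesssim1$. ∎

## 3. Counterexamples

In this section $Z$ is uniform on $[0,1]$. The knots are equally spaced, also beyond the endpoints, unless stated otherwise. All examples satisfy the conditions (A1)–(A6) of [3].

The need for corrections 1 and 2 is immediate. An upper bound on $k_n$ permits a fixed set of knots, and then a smooth function outside the spline space cannot be estimated consistently. In either regime of Theorem 2.1, $\|\hat g-g_0\|_2\to|m|$ in probability. If $\varepsilon$ equals $1/2$ with probability $16/25$ and $3$ otherwise, then (C5) holds and $m=(9\ln3-16\ln2)/25\ne0$.

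For the other corrections, say that *the rate $\delta_n$ fails* if neither $\|\tilde g-g_0\|_2^2$ nor $\|\hat g+m-g_0\|_2^2$ is $O_p(\delta_n)$. In every example, $g_0=\alpha_0^TB$ is a polynomial, $\delta_n\ge1/n$ and $K\delta_n\to0$. Step 1 remains valid, since it does not involve the errors and uses (C2) only with $l=1$.

Suppose that the rate does not fail. The function $w=\hat g+m-g_0$ is a spline, and (13) gives $u=w-\frac12\int w\,dP_n+\frac12\zeta_n$. By (7), either bound therefore implies $|v|^2=O_p(K\delta_n)$, where now $v=\hat\alpha-\alpha_0$. In particular $\sup|u|\le|v|=o_p(1)$. Integrating the Hessian from $\alpha_0$ to $\hat\alpha$ gives, with probability tending to one,

$$V:=\nabla Q_n(\alpha_0)=-(H+2\lambda D^TD)v,\qquad H=\frac1n\sum_i\omega_iB_iB_i^T, \tag{14}$$

where $0\le\omega_i\le2(\varepsilon_i+\varepsilon_i^{-1})$.

### 3.1. Model A: Heavy-Tailed Errors

**Proposition 3.1** *Let $g_0=0$, and choose $k_n$ and $\lambda$ as in part 1) of Theorem 2.1. If $E\varepsilon=E\varepsilon^{-1}<\infty$ but $E(\varepsilon^2+\varepsilon^{-2})=\infty$, then the rate $n^{-2p/(2p+1)}$ fails.*

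So every error law allowed in [3] but excluded by (C6) gives a counterexample. For one with $m=0$, let $\ln\varepsilon$ have density proportional to $e^{-3|x|/2}$.

**Proof.** Here $\delta_n\asymp K/n$ and $\tau\lesssim1$. Suppose that the rate does not fail. The matrix $H+2\lambda D^TD$ has bandwidth at most $p$, and its absolute row sums $b_j$ satisfy $\sum_jb_j\lesssim n^{-1}\sum_i\omega_i+\tau=O_p(1)$. By (14), $|V_j|\le b_j\max_{|l-j|\le p}|v_l|$. Hölder's inequality gives

$$\sum_j|V_j|^{2/3}\lesssim\Big(\sum_jb_j\Big)^{2/3}|v|^{2/3}=O_p\big((K^2/n)^{1/3}\big).$$

With $S_j=\sqrt{nK}\,V_j$, this says that $K^{-1}\sum_j|S_j|^{2/3}=O_p(1)$.

We now use Esseen's inequality [16]. For independent $W_i$, independent copies $W_i'$ and $L>0$, it states that, with an absolute constant $C$,

$$\Pr\Big(\Big|\sum_iW_i\Big|\le L\Big)\le CL\Big(\sum_iE\min\{(W_i-W_i')^2,L^2\}\Big)^{-1/2}.$$

We have $S_j=\sum_iW_i$ with $W_i=(K/n)^{1/2}(\varepsilon_i^{-1}-\varepsilon_i)\varphi_j(Z_i)$. For large $n$, $\Pr(W_i'=0)\ge1/2$. Also $\varphi_j\le1$, and $E\varphi_j(Z)^2\asymp1/K$ by (7). The sum of expectations is therefore at least a constant times

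$$E\min\{(\varepsilon-\varepsilon^{-1})^2,\ L^2n/K\},$$

which tends to infinity. Hence $\max_j\Pr(|S_j|\le L)\to0$ for every $L$. By Markov's inequality, at least half of the $|S_j|$ exceed $L$ with probability tending to one. This is a contradiction. ∎

### 3.2. Model B: Bounded Errors

**Proposition 3.2** *Let $\ln\varepsilon=\pm1$ with equal probabilities.*

*(i) Let $g_0=0$, $\lambda=O(n^{-1/(2q+1)})$, and $k_n\asymp n^\beta$ with $1/(2q+1)<\beta<2q/(2q+1)$. Then the rate $n^{-2q/(2q+1)}$ fails.*

*In (ii) and (iii), let $p=4$, $q=2$, $g_0(z)=z$ and $h=1/(k_n+1)$.*

*(ii) Let $k_n$ be odd and $\eta=1/\ln K$. Put $t_j=jh$ for even $j$ and $t_j=(j+\eta)h$ for odd $j$. With the tuning of part 1) and $\lambda=n^{-\beta}$, the rate $n^{-8/9}$ fails for $1/3<\beta<4/9$. With the tuning of part 2), the rate $n^{-4/5}$ fails for $1/5<\beta<2/5$.*

*(iii) Let the knots be equally spaced in $[0,1]$ and repeated at the endpoints. With the tuning of part 1) and $\lambda=n^{-\beta}$, the rate $n^{-8/9}$ fails for $1/3<\beta<7/18$.*

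**Proof.** Suppose that the rate $\delta_n$ in question does not fail. The $\omega_i$ are bounded, so $KH$ has bounded norm on $\Omega_n$. The matrix $\tau A^{-1}D^TD$ has norm at most one. Thus (14) gives $K|A^{-1}V|\lesssim|v|$, and so $M:=K|A^{-1}V|^2=O_p(\delta_n)$.

On the other hand, with $\sigma_i=\ln\varepsilon_i$,

$$V=2\lambda D^TD\alpha_0-\frac{2\sinh1}{n}\sum_i\sigma_iB_i.$$

Multiplying the first term by one more independent sign does not change the conditional law of $M$. So $M$ is distributed as the squared norm of a sum of fixed vectors with independent signs, and expansion gives $E_ZM^2\le3(E_ZM)^2$. By the Paley–Zygmund inequality, $M\ge E_ZM/2$ with conditional probability at least $1/12$. On $\Omega_n$, using (7) and $A\preceq(1+4^q\tau)I$,

$$E_ZM\gtrsim\frac{\operatorname{tr}A^{-2}}n+\frac{\min\{1,\tau^2\}}K\,|D^TD\alpha_0|^2. \tag{15}$$

The right side is deterministic, so it must be $O(\delta_n)$. We contradict this in each case.

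(i) Put $N=n^{1/(2q+1)}$, so that $\tau\lesssim K/N$ and $K/N\to\infty$. Since $D^TD\preceq D_c^TD_c$, the eigenvalue formula in (11) shows that $\gtrsim K(N/K)^{1/(2q)}$ eigenvalues of $D^TD$ are at most $N/K$. The first term of (15) is thus $\gtrsim(N/n)(K/N)^{1-1/(2q)}$, which is not $O(N/n)$.

(ii) By (4), $\alpha_{0,j}=(t_{j-3}+t_{j-2}+t_{j-1})/3$. This is an affine function of $j$ plus $(-1)^j\eta h/6$. All but four coordinates of $D^TD\alpha_0$ therefore have absolute value $8\eta h/3$, and the second term of (15) is $\gtrsim\min\{1,\tau^2\}\eta^2K^{-2}$. With either tuning this is $\asymp\eta^2n^{-2\beta}$, which is not $O(\delta_n)$ in the stated ranges.

(iii) Now $\alpha_0=(0,h/3,h,\dots)^T$, so the first coordinate of $D^TD\alpha_0$ is $h/3$. The second term of (15) is $\gtrsim\lambda^2/K\asymp n^{-2\beta-1/9}$, which is not $O(n^{-8/9})$. ∎

## 4. Conclusion and Discussions

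Once the statement is corrected, both rates announced in [3] follow from the deterministic inequality (12) and a second moment calculation. Since no uniform bound on $\tilde g-g_0$ is needed, the number of knots may grow like $n^\beta$ for any $\beta<1$ in the second regime.

The proof also gives a result for irregular knots. If (C2) is assumed only with $l=1$, Step 2 yields $|\Delta\alpha_j^*|\lesssim1/K$, and hence $|\Delta^q\alpha_j^*|\lesssim1/K$. Then (5) holds with $K^{-2}$ in place of $K^{-2q}$, and part 1) holds for $\beta\ge p/(2p+1)$. By Proposition 3.2(ii), this threshold cannot be lowered for cubic splines with a second-order penalty. Knots and smoothing parameters chosen from the data are not covered here.
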